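# Many Tasks Do Not Remove the Compatibility Constant from Efficient Feature Learning with Adaptive Data, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Cella and Pontil [2021] gave an oracle inequality for the group lasso on samples collected by a bandit policy. For $T$ tasks sharing $s$ of $d$ features, it bounds the total prediction error by $sT\kappa$ up to a factor $\log d$, where $\kappa$ is the inverse squared compatibility constant of the column-normalized design. We ask whether many tasks can remove $\kappa$. For full-rank designs they easily do when the data are not adaptive. When the data are adaptive, exhaustive search still reduces $\kappa$ to $\log\kappa$.

We show that efficient feature learning cannot match this. Assume $\mathrm{NP}\ne\mathrm{RP}$ and let $\kappa$ be a large constant. On adaptive data, even when $T$ exceeds any fixed power of $d$, every polynomial-time estimator that selects at most $Bs$ features, for a constant $B$, has worst-case error $\Omega(sT\kappa\log\kappa/B)$. This order is exact for fixed $B\ge2$ when $d/s$ is bounded by a suitable constant. With no limit on the number of features, a power of $\kappa$ remains necessary for ridge regression with efficiently learned feature weights, a class that contains the group lasso. The hard instances have Gaussian noise and an explicit sampling rule. The bounds do not cover unrestricted estimators or regret.

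## 1 INTRODUCTION

Many policies for sparse linear bandits are analyzed through an oracle inequality that remains valid on adaptively chosen samples [Bastani and Bayati, 2020, Kim and Paik, 2019]. Cella and Pontil [2021, Theorem 1] give such an inequality for the group lasso and base their study of multi-task and meta-learning on it. As for fixed designs [Lounici et al., 2011], the bound exceeds the number $sT$ of nonzero coefficients by a conditioning factor $\kappa$.

There is a good reason to expect this factor to fade as tasks accumulate. It is usually seen as the price of searching efficiently for the support. All tasks have the same support, so one could hope to pay the price once rather than $T$ times.

**Research Objectives and Challenges.** We show that, on adaptive data, efficient feature learning pays the price in every task. A proof must reconcile two demands. Each task must be explored well in every direction, so that the compatibility condition holds. Yet the exploration of all tasks together must reveal almost nothing about their common support. A fixed design cannot do both, since averaging over tasks exposes the relevant features. We construct a sampling rule that does.

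**Previous Work.** The closest result is that of Zhang et al. [2014]. For one task and a fixed design, they show that efficient $s$-sparse estimators suffer $s^{1-\delta}\log d$ times an inverse power of the restricted eigenvalue, unless $\mathrm{NP}\subset\mathrm{P/poly}$. Foster et al. [2015] allow larger supports but impose no conditioning. Lin et al. [2026] study sparse least squares as an optimization problem. Under a small-set expansion hypothesis, they prove that the support must grow almost linearly in the restricted condition number, a different quantity from our $\kappa$. There are also lower bounds for separable penalties [Zhang et al., 2017] and, under average-case assumptions, for unrestricted estimators [Buhai et al., 2024, Kelner et al., 2024]. All these results concern a single task and non-adaptive data. None gives a gap that persists as the number of tasks grows.

Adaptivity is known to have a statistical cost, which for prediction is logarithmic [Lai and Wei, 1982, Khamaru et al., 2021, Lattimore, 2023]. The cost found here is computational and polynomial in $\kappa$.

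**Contributions and Organization.** Section 3 records benchmark upper bounds, which use standard arguments. Section 4 presents the sampling rule. Section 5 proves the lower bounds, which are our contribution. The table summarizes the outcome for estimators that select at most $2s$ features. It refers to the full-rank designs of Definition 1, with $\kappa$ a large constant, $T\ge d^3$, $d\to\infty$, and $d/s$ bounded by a suitable constant.

| | Unlimited time | Polynomial time |
|---|---|---|
| Fixed design | at most $(1+o(1))sT$ | at most $(1+o(1))sT$ |
| Adaptive design | $O(sT\log\kappa)$ | $\Theta(sT\kappa\log\kappa)$, unless $\mathrm{NP}=\mathrm{RP}$ |

## 2 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and assume $d\ge2$. The letters $c,C$ denote positive absolute constants. Norms are Euclidean for vectors and operator norms for matrices.

### 2.1 JOINTLY SPARSE TASKS WITH ADAPTIVE SAMPLES

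Task $t\in[T]$ has a parameter $w_t\in\mathbb R^d$, a design $X_t\in\mathbb R^{n\times d}$ and rewards $y_t=X_tw_t+\eta_t$. Stacking the tasks gives $y=Xw+\eta$, with $X$ block diagonal. For a feature $j\in[d]$, let $w^j\in\mathbb R^T$ collect its coefficients and let $X^j$ collect its $T$ columns. For $S\subseteq[d]$, let $X_S$ collect the columns of the features in $S$, and let $\Pi_S$ be the orthogonal projection onto their span.

**Assumption A** (Adaptive Samples)**.** *Each row of $X$ is chosen by a sampling rule as a function of the earlier rewards. The entries of $\eta$ are independent standard Gaussians.*

**Assumption B** (Joint Sparsity)**.** *There is a set $J\subseteq[d]$ of size $s$ such that $w^j=0$ for all $j\notin J$.*

An *instance* is a sampling rule together with a parameter $w$ satisfying these assumptions.

**Definition 1** (Regular Design)**.** *The design is $\kappa$-regular if its columns have norm at most $1$ and $X^\top X\succeq I/\kappa$.*

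Regularity implies the group compatibility condition, with $\phi^2=1/\kappa$, for every support and every cone. Our lower bounds therefore hold under that weaker condition too.

Cella and Pontil bound the norm of each row, which in turn bounds the columns. Following Lounici et al. [2011], we keep only a bound on the columns and rescale it to $1$. Thus $\kappa$ is measured relative to the largest column throughout. In this normalization their inequality has order $s\kappa T\log d$.

**Definition 2** (Rate)**.** *Let $\mathrm{Err}=\|X(\widehat w-w)\|^2$. An estimator $\widehat w$ has rate $\rho$ on a class of instances if, for every instance in the class,*
$$\mathbb P\big[X\text{ is }\kappa\text{-regular and }\mathrm{Err}>\rho\big]\le 1/10 .$$

The estimator sees $(X,y)$ and may know $s$, $\kappa$ and the sampling rule.

### 2.2 FEATURE LEARNING ESTIMATORS

**Definition 3.** *An estimator is*

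- *$B$-sparse if $\widehat w^j\neq0$ for at most $Bs$ features;*
- *refitted if it selects a set of features, of any size, and runs least squares on it;*
- *reweighted if it computes weights $\theta\in[0,\infty]^d$ from the data and returns*
$$\widehat w\in\arg\min_v\Big\{\|y-Xv\|^2+\sum_{j=1}^d\|v^j\|^2/\theta_j\Big\},\tag{1}$$
*where $\theta_j=0$ forces $v^j=0$ and $1/\infty=0$.*

Refitted estimators correspond to $\theta\in\{0,\infty\}^d$. The group lasso, with penalty $2\lambda\sum_j\|v^j\|$, is reweighted with $\theta_j=\|\widehat w^j\|/\lambda$ [cf. Argyriou et al., 2008]. Comparing first-order conditions shows that the class also contains the stationary points for every penalty $\sum_j\psi_j(\|v^j\|)$ with $\psi_j$ nondecreasing and differentiable on $(0,\infty)$.

An estimator is *efficient* if a randomized polynomial-time algorithm computes it from the data truncated to polynomially many bits, as in Zhang et al. [2014]. For a refitted estimator the algorithm returns the selected set. For a reweighted one it returns the weights to polynomially many bits.

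## 3 BENCHMARK ORACLE INEQUALITIES

**Proposition 1.** *Let $\kappa\ge2$. On all instances:*

*(a) the group lasso, suitably tuned, has rate $Cs\kappa(T+\log d)$;*

*(b) least squares on all features has rate $CdT\log\kappa$;*

*(c) least squares on the best-fitting set of $s$ features has rate $Cs(T\log\kappa+\log d)$.*

*On instances with a deterministic design:*

*(d) an efficient, $1$-sparse and refitted estimator has rate*
$$sT+Cs^2\kappa\big(\sqrt{T\log d}+\log d\big).$$

**Result Discussion.** Part (a) is the inequality of Cella and Pontil with $T\log d$ reduced to $T+\log d$. Part (c) shows that adaptivity alone costs at most a factor $\log\kappa$. Part (d) shows that efficiency alone costs nothing to first order once $T\gg s^2\kappa^2\log d$. Its estimator ranks the features by their squared least-squares coefficients, centered and summed over the tasks, as in the normal means model of Kolar et al. [2011]. The next section defeats this kind of pooling.

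## 4 AN UNINFORMATIVE EXPLORATION POLICY

Fix integers $b,r\ge1$ and $L\ge2$, and set
$$P=2^L,\qquad \alpha=2^{1/r}-1\le 1/r,\qquad \tau_k=2^{k/r},\qquad g_k^2=\tau_k-\tau_{k-1}=\alpha\tau_{k-1}.$$
Notice that $\sum_{k=1}^{rL}g_k^2=P-1$.

A *bundle* consists of $b$ *carrier* features and $b$ *mask* features. Within one task, we call their coefficients $h\in\mathbb R^b$ and $u\in\mathbb R^b$, and we let $\bar h=b^{-1}\sum_ih_i$. We describe a row by the linear form that it measures.

**Algorithm 1** Probing one bundle in one task

For each $i\in[b]$:

1. Play the *balancing row* $\sqrt P\,(h_i-\bar h)$.
2. Set $m_{i,0}=0$.
3. For $k=1,\dots,rL$, play the *tracking row* $g_k(u_i-m_{i,k-1}\bar h)$, observe its reward $y_{i,k}$, and set $m_{i,k}=m_{i,k-1}+g_ky_{i,k}/\tau_k$.

The bundle is *off* if $h=u=0$. It is *on* if $h=\mathbf 1$ and $u\sim\mathcal N(0,I)$. The algorithm does not know which case holds.

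**Lemma 1** (Conditioning Without Information)**.**

*(a) Let $\mathbb P_{\rm on}$ and $\mathbb P_{\rm off}$ be the laws of the rewards of Algorithm 1. Then*
$$\mathrm{KL}(\mathbb P_{\rm on}\|\mathbb P_{\rm off})\le \frac{bL}{4r}.$$
*Under both laws, $\mathbb E\,m_{i,k}^2\le1$ for all $i,k$.*

*(b) With $\mathbb P_{\rm off}$-probability at least $1-2e^{-b/16}$, the Gram matrix $\Sigma$ of the played rows satisfies*
$$\frac{L}{322}\,I\preceq\Sigma\preceq4P\,I.\tag{2}$$

**Result Discussion.** The resolution $r$ appears in (a) and not in (b). At a polynomial cost in samples, we can therefore make the information per task much smaller than $1/T$ while the conditioning stays fixed.

Step 3 is the feedback scheme of Schalkwijk and Kailath [1966]. Feedback designs also underlie the inconsistency example of Lai and Wei [1982] and the lower bound of Lattimore [2023]. Our use of feedback is to hide whether a feature is active. Bundling makes (2) hold simultaneously for all features and tasks.

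## 5 LOWER BOUNDS FOR MULTI-TASK FEATURE LEARNING

### 5.1 REDUCTION SCHEME

A *label cover* input is a bipartite graph with an alphabet $[A]$ and a map $\pi_e:[A]\to[A]$ for every edge $e=(\nu,\nu')$. A labeling satisfies $e$ if $\pi_e$ sends the label of the left vertex $\nu$ to that of the right vertex $\nu'$. The *value* is the largest fraction of edges that a labeling satisfies.

**Fact 1** [Arora et al., 1998, Raz, 1998; see Feige, 1998, Section 2]**.** *There is an absolute constant $C_0$ such that, for every $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish value $1$ from value at most $\varepsilon$, on biregular inputs with a fixed alphabet size $A\le\varepsilon^{-C_0}$.*

We may assume that all vertices have the same degree $D$. To arrange this, replace each vertex by as many copies as there are vertices on the other side, and each edge by a complete bipartite graph with the same map. The value does not change, as one sees by choosing a random copy of each vertex. Taking disjoint copies, we may also assume that the number $q$ of vertices exceeds any given constant.

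We encode the input in a matrix $M$, in the manner of Lund and Yannakakis [1994], Arora et al. [1997] and Foster et al. [2015]. It has $p=qA$ columns, indexed by a vertex and a label. Its rows are the pairs $(e,\sigma)$ with $e$ an edge and $\sigma\in\{0\}\cup[A]$.

- A left column $(\nu,\sigma)$ has a $1$ in rows $(e,0)$ and $(e,\pi_e(\sigma))$, for every edge $e$ at $\nu$.
- A right column $(\nu',\sigma)$ has a $1$ in row $(e,0)$ and a $-1$ in row $(e,\sigma)$, for every edge $e$ at $\nu'$.
- The target vector $z$ has a $2$ in every row $(e,0)$.

All other entries are zero. Finally, we divide $M$ and $z$ by $\sqrt{2D}$.

**Lemma 2.** *The columns of $M$ have norm $1$, and $\|M\|^2\le2A$. The $q$ columns of a labeling that satisfies every edge sum to $z$. If $\beta\ge1$ and the value is at most $1/(16\beta^2)$, then $z$ is at squared distance at least $q/(20\beta)$ from the span of any set of at most $\beta q$ columns.*

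**The hard instance.** Given a large constant $\kappa$, let $L$ be the largest integer with $1610\cdot2^L/L\le\kappa$. Then
$$c\,\kappa\log\kappa\le P\le C\kappa\log\kappa.\tag{3}$$
Fix integers $a\ge2$, $B\ge1$ and $H\in[1,P]$. Take an input from Fact 1 with $\varepsilon=1/(256B^2)$, and set
$$T=p^{2a},\qquad b=\lceil16\log(200pT)\rceil,\qquad s=2bq,\qquad d=2bp=As,\qquad r=100sTL.$$
For large $q$ we have $T\ge d^a$ and $b\ge A$. In particular, $2p\le s$.

There is one bundle for each column $\ell\in[p]$. In every task, the rule first runs Algorithm 1 on every bundle. Then, for each *layer* $i\in[b]$, it plays the *cover rows*
$$\sqrt H\,M\,(h_{1,i},\dots,h_{p,i})^\top,$$
where $h_{\ell,i}$ is the coefficient of the $i$-th carrier of bundle $\ell$. The total number of rows is polynomial in the size of the input.

We consider two laws for the data.

- The *true law* $\mathbb P$ is defined when the value is $1$. The $q$ bundles of a satisfying labeling are on, with masks independent across bundles and tasks. All other bundles are off. Every realization of $w$ satisfies Assumption B.
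- The *simulated law* $\mathbb Q$ is defined for every input. All rewards in Algorithm 1 are independent standard Gaussians. Each block of cover rewards is an independent draw from $\mathcal N(\sqrt H z,I)$.

The estimator is run on the design $X/\sqrt{5P}$, whose parameter is $\sqrt{5P}\,w$. This leaves the rewards, the error and the selected features unchanged, and only rescales the weights in (1). We carry out the analysis in the original units.

For a set $S$ of carriers, let $S_i$ be the set of bundles whose $i$-th carrier lies in $S$. Define
$$\Phi(S)=\sum_{i=1}^b\mathrm{dist}^2\big(z,\ \mathrm{span}\{M_\ell:\ell\in S_i\}\big).$$
We call $S$ a *certificate* if $|S|\le Bs$ and $\Phi(S)<s/(320B)$.

**Lemma 3** (Reduction)**.** *Let $\mathcal E$ be the event that (2) holds for every bundle in every task.*

*(a) We have $\mathbb P[\mathcal E]\ge0.96$. On $\mathcal E$, the design $X/\sqrt{5P}$ is $\kappa$-regular and $\|X\|^2\le4P+2AH$.*

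*(b) Suppose that, for all large inputs of value $1$, an efficient algorithm maps the data to a certificate with $\mathbb P$-probability at least $0.6$. Then $\mathrm{NP}=\mathrm{RP}$.*

Averaging Definition 2 over the masks, an estimator of rate $\rho$ satisfies
$$\mathbb P[\mathcal E\text{ and }\mathrm{Err}\le\rho]\ge0.86.\tag{4}$$
Only large inputs are needed. The theorems below thus also exclude estimators whose guarantee starts at a large value of $s$.

### 5.2 BOUNDING THE ERROR OF SPARSE ESTIMATORS

**Theorem 1.** *There are absolute constants $c,\kappa_0>0$, and for each integer $B\ge1$ a constant $A_B$, with the following property. Fix $\kappa\ge\kappa_0$ and an integer $a\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient $B$-sparse estimator has rate*
$$c\,\frac{sT\,\kappa\log\kappa}{B}$$
*on the instances with $T\ge d^a$ and $d\le A_Bs$.*

*Proof.* Take $H=P$ and $A_B=A$. Let $S$ be the set of carriers used by $\widehat w$, so that $|S|\le Bs$. In each task, the cover rewards of layer $i$ have mean $\sqrt Pz$. Their fitted values lie in the span of the columns in $S_i$. Hence
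$$\mathrm{Err}\ge PT\,\Phi(S).\tag{5}$$
For small $c$, the stated rate is below $PsT/(320B)$ by (3). By (4) and (5), $S$ is then a certificate with probability at least $0.86$. Lemma 3(b) concludes the proof. □

To assess the sharpness of Theorem 1, we use Maurey's sampling argument [Pisier, 1981].

**Proposition 2** (Rounding)**.** *Let $B\ge2$ be an integer. If some efficient estimator has an efficiently computable rate $\rho\ge1$ on a class of instances, then some efficient $B$-sparse estimator has rate $C\rho(1+\kappa/B)$ on that class.*

Applying this to Proposition 1(b) gives a matching upper bound.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. Fix integers $a,B\ge2$ and $\kappa\ge\kappa_0$. On the instances with $T\ge d^a$ and $d\le A_Bs$, the best rate of an efficient $B$-sparse estimator is $sT\kappa\log\kappa$, up to factors depending only on $B$.*

**Result Discussion.** For fixed $B$, the gap to exhaustive search is a full factor $\kappa$, and no polynomial number of tasks reduces it. An efficient estimator needs a budget of order $s\log\kappa$ features merely to match the guarantee of the group lasso. It needs order $s\kappa$ features to match that of exhaustive search.

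When $d/s$ is unbounded, rounding the group lasso gives rate $CsT\kappa^2/B$ for $2\le B\le\kappa$, so a gap remains. Proposition 2 shows what a stronger lower bound would require. Improving Theorem 1 by more than a constant in this range would prove that no efficient estimator of any form attains the rate of Proposition 1(c).

### 5.3 BOUNDING THE ERROR OF DENSE ESTIMATORS

The group lasso may select many more than $s$ features, so Theorem 1 does not apply to it. We now drop the limit on the support.

**Theorem 2.** *There are absolute constants $c,\gamma,\kappa_0>0$ with the following property. Fix $\kappa\ge\kappa_0$ and an integer $a\ge2$. Unless $\mathrm{NP}=\mathrm{RP}$, on the instances with $T\ge d^a$:*

*(a) no efficient refitted estimator has rate $c\,sT\sqrt{\kappa\log\kappa}$;*

*(b) no efficient reweighted estimator has rate $sT\kappa^{\gamma}$.*

**Result Discussion.** The proof shows that every carrier with a large weight, apart from at most two per bundle, fits noise at a cost of order $T$. Carriers with small weights barely affect the cover rows. An accurate estimator therefore yields a certificate by thresholding its weights.

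Both classes contain the estimators of Proposition 1(c) and (d), so the obstruction again comes from adaptivity and efficiency together. In particular, replacing the group-lasso penalty by another efficiently solvable penalty of the kind described in Section 2.2 cannot make the dependence on $\kappa$ polylogarithmic. The exponent $\gamma$ depends on the constant in Fact 1, and we do not claim that it is optimal.

## 6 CONCLUSIONS

The group lasso has the same guarantee on fixed and on adaptive designs, but the room for improving it is very different. On fixed regular designs, enough tasks remove the compatibility constant in polynomial time. On adaptive designs, unless $\mathrm{NP}=\mathrm{RP}$, a power of it remains for efficient sparse, refitted and reweighted estimators, with any polynomial number of tasks.

Two questions stay open. The first concerns unrestricted efficient estimators. Our instances do not settle it, since plain least squares has rate $CA_BsT\log\kappa$ on those of Theorem 1. The second concerns regret. Our rule is of the kind that an oracle inequality for arbitrary policies must cover, but it does not try to collect reward, and a learner that chooses its own samples need not use it.

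## A PROOFS OF PROPOSITIONS 1 AND 2

We write $\Delta=\widehat w-w$ and use two published inequalities.

The first is the self-normalized bound of Abbasi-Yadkori et al. [2011, Theorem 1]. For fixed $S\subseteq[d]$ and $\omega>0$, with probability at least $1-\delta$,
$$\eta^\top X_S(\omega I+X_S^\top X_S)^{-1}X_S^\top\eta\le\log\det(I+X_S^\top X_S/\omega)+2\log(1/\delta).\tag{6}$$
On a regular design, Hadamard's inequality bounds the log-determinant by $|S|T\log(1+1/\omega)$.

The second is Lemma 1 of Laurent and Massart [2000]. Let $Z=\sum_i\lambda_i\zeta_i^2$, with $\lambda_i\ge0$ and independent standard Gaussians $\zeta_i$. Then each of the bounds
$$Z-\mathbb EZ\le2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x,\qquad \mathbb EZ-Z\le2\|\lambda\|_2\sqrt x\tag{7}$$
fails with probability at most $e^{-x}$.

*Proof of Proposition 1.* We work on the event that $X$ is $\kappa$-regular. The columns of $X^j$ belong to different tasks, so $\|X^j\|\le1$.

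(a) Apply (6) to each $S=\{j\}$, with $\omega=1$ and $\delta=1/(10d)$. This gives $\max_j\|X^{j\top}\eta\|\le\lambda/2$ for $\lambda^2=8T\log2+16\log(10d)$. Comparing the objective at $\widehat w$ and at $w$,
$$\|X\Delta\|^2\le\lambda\sum_j\|\Delta^j\|+2\lambda\sum_{j\in J}\|\Delta^j\|-2\lambda\sum_{j\notin J}\|\Delta^j\|\le3\lambda\sqrt{s\kappa}\,\|X\Delta\|.$$

(b) Take $\omega=1/\kappa$. Since $\omega I+X_S^\top X_S\preceq2X_S^\top X_S$, inequality (6) gives
$$\|\Pi_S\eta\|^2\le2|S|T\log(1+\kappa)+4\log(1/\delta).\tag{8}$$
For $S=[d]$, the left side is the error of least squares.

(c) Let $\widehat J$ be the selected set. Optimality gives $\|X\Delta\|^2\le2\langle\eta,X\Delta\rangle$, hence $\|X\Delta\|\le2\|\Pi_{J\cup\widehat J}\eta\|$. Apply (8) to the at most $d^s$ possible unions, with $\delta=d^{-s}/10$.

(d) Let $\widetilde w$ be least squares on all features. The coordinates of $\widetilde w^j-w^j$ are independent centered Gaussians with known variances $\sigma_{t,j}^2\le\kappa$. Put
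$$Y_j=\|\widetilde w^j\|^2-\sum_t\sigma_{t,j}^2,\qquad x=\log(100d),\qquad \xi=2\kappa\sqrt{Tx}+6\kappa x.$$
By (7) and the Gaussian tail bound, with probability at least $0.96$, every $j$ satisfies
$$\big|Y_j-\|w^j\|^2\big|\le2\|w^j\|\sqrt{2\kappa x}+2\kappa\sqrt{Tx}+2\kappa x\le\tfrac12\|w^j\|^2+\xi.$$
Refit on the set $\widehat J$ of the $s$ largest $Y_j$. A feature $j\in J\setminus\widehat J$ is outranked by a feature outside $J$, so $\|w^j\|^2\le4\xi$. Therefore
$$\mathrm{Err}=\|(I-\Pi_{\widehat J})Xw\|^2+\|\Pi_{\widehat J}\eta\|^2\le4s^2\xi+\|\Pi_{\widehat J}\eta\|^2.$$
By (7) and a union bound over $d^s$ sets, the last term is at most $sT+2s\sqrt{Tx}+2sx$ with probability at least $0.99$. □

*Proof of Proposition 2.* Let $\widetilde w$ be the given estimate. Suppose that $X$ is regular and that the error of $\widetilde w$ is at most $\rho$. Let $v$ minimize $\sum_j\|v^j\|$ subject to $\|X(v-\widetilde w)\|^2\le\rho$. Solving this convex program to small additive accuracy affects only the constants below.

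Since $w$ is feasible, we have $\|X(v-w)\|\le2\sqrt\rho$ and
$$\sum_{j\notin J}\|v^j\|\le\sum_{j\in J}\|v^j-w^j\|\le2\sqrt{s\kappa\rho}.$$
Write $v=v_{\rm top}+v_{\rm rest}$, where $v_{\rm top}$ keeps the $s$ features of largest norm. Then $R=\sum_j\|v_{\rm rest}^j\|\le2\sqrt{s\kappa\rho}$. If $R=0$, return $v$.

Otherwise, draw a feature $j$ with probability $\|v^j_{\rm rest}\|/R$, and let $U$ equal $Rv^j/\|v^j\|$ on that feature and zero elsewhere. Then $\mathbb EU=v_{\rm rest}$ and $\|XU\|\le R$. So, for every vector $f$, some value of $U$ satisfies
$$\|f+X(U-v_{\rm rest})\|^2\le\|f\|^2+R^2.$$
Choose $(B-1)s$ values greedily in this way, with $f$ the running sum, and let $\overline U$ be their average. Then
$$\|X(\overline U-v_{\rm rest})\|^2\le \frac{R^2}{(B-1)s}\le\frac{8\kappa\rho}{B}.$$
The estimate $v_{\rm top}+\overline U$ is $B$-sparse and has error at most $8\rho+16\kappa\rho/B$. □

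## B PROOFS OF LEMMAS 1, 2 AND 3

*Proof of Lemma 1.* (a) Under $\mathbb P_{\rm off}$ all rewards are independent standard Gaussians. Under $\mathbb P_{\rm on}$ the balancing rewards are pure noise, and the $b$ tracking sequences are independent.

We claim that under $\mathbb P_{\rm on}$ the law of $u_i$ given $y_{i,1},\dots,y_{i,k}$ is $\mathcal N(m_{i,k},1/\tau_k)$. This holds for $k=0$. If it holds for $k-1$, then given the past,
$$y_{i,k}=g_k(u_i-m_{i,k-1})+\eta_{i,k}\sim\mathcal N(0,1+g_k^2/\tau_{k-1})=\mathcal N(0,1+\alpha).$$
Gaussian conditioning gives precision $\tau_{k-1}+g_k^2=\tau_k$ and mean $m_{i,k-1}+g_ky_{i,k}/\tau_k$, which proves the claim.

The $brL$ tracking rewards are therefore independent $\mathcal N(0,1+\alpha)$ variables, and
$$\mathrm{KL}(\mathbb P_{\rm on}\|\mathbb P_{\rm off})=\frac{brL}{2}\big(\alpha-\log(1+\alpha)\big)\le\frac{brL\alpha^2}{4}\le\frac{bL}{4r}.$$
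Under both laws, the increments $m_{i,k}-m_{i,k-1}$ are independent centered Gaussians. Their variance is $1/\tau_{k-1}-1/\tau_k$ under $\mathbb P_{\rm on}$, and this number divided by $1+\alpha$ under $\mathbb P_{\rm off}$. Summing gives $\mathbb E m_{i,k}^2\le1$.

(b) Define
$$Q_i=\frac14\sum_{k=1}^{r(L-1)}g_k^2(m_{i,k+r-1}-m_{i,k-1})^2,\qquad W_i=\sum_{k=1}^{rL}g_k^2m_{i,k-1}^2.$$
We have $\mathbb EW_i\le P-1$. Since $\tau_{k+r-1}=2\tau_{k-1}$, the difference inside $Q_i$ has variance $1/(2(1+\alpha)\tau_{k-1})$. Using $1-2^{-1/r}\ge1/(2r)$,
$$\mathbb EQ_i=\frac{r(L-1)\alpha}{8(1+\alpha)}=\frac{(L-1)\,r\,(1-2^{-1/r})}{8}\ge\frac{L}{32}.$$

Both $Q_i$ and $W_i$ are nonnegative quadratic forms in Gaussians, and they are i.i.d. over $i$. For a sum of $b$ such copies, each of mean $\mu$, the weights in (7) satisfy $\|\lambda\|_2\le\sqrt b\,\mu$ and $\|\lambda\|_\infty\le\mu$. Taking $x=b/16$, we obtain with probability at least $1-2e^{-b/16}$ that
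$$\sum_iQ_i\ge\frac{bL}{64},\qquad\sum_iW_i\le2b(P-1).$$

Assume these bounds, and let $(h,u)$ now be an arbitrary vector. The quadratic form of $\Sigma$ at this vector is
$$P\|h-\bar h\mathbf 1\|^2+F,\qquad F=\sum_{i,k}g_k^2(u_i-m_{i,k-1}\bar h)^2.$$
Since $g_{k+r}\ge g_k$, the terms $(i,k)$ and $(i,k+r)$ of $F$ sum to at least
$$\tfrac12g_k^2\bar h^2(m_{i,k+r-1}-m_{i,k-1})^2.$$
Each term occurs in at most two such pairs. Thus $F\ge\bar h^2\sum_iQ_i$, which gives $b\bar h^2\le64F/L$. Moreover,
$$(P-1)\|u\|^2\le2F+2\bar h^2\sum_iW_i\le2F+4(P-1)b\bar h^2.$$
As $P-1\ge L$, these bounds combine to
$$\|h\|^2+\|u\|^2\le\|h-\bar h\mathbf 1\|^2+322F/L,$$
which proves the lower bound in (2). The upper bound follows from $F\le2(P-1)\|u\|^2+4(P-1)b\bar h^2$. □

*Proof of Lemma 2.* Before scaling, each column has $2D$ entries equal to $\pm1$, and each row has at most $2A$. The squared operator norm is at most the product of the largest absolute row and column sums. This proves the claims on norms. For a satisfying labeling, the two columns at an edge $e$ add to $2$ in row $(e,0)$ and cancel in its other rows.

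Now take at most $\beta q$ columns, and let $\Lambda_\nu$ be the list of labels selected at the vertex $\nu$. For $e=(\nu,\nu')$, put $k_e=|\Lambda_\nu|+|\Lambda_{\nu'}|$. There are $qD/2$ edges, so the average of $k_e$ is at most $2\beta$. At least half of the edges are therefore *light*, meaning that $k_e\le4\beta$.

Call $e$ *consistent* if $\pi_e(\Lambda_\nu)$ meets $\Lambda_{\nu'}$. Choose a uniformly random label from each nonempty list. A light consistent edge is then satisfied with probability at least $1/(4\beta^2)$. By the bound on the value, at most a quarter of all edges are light and consistent. So at least $qD/8$ edges are light and inconsistent.

Fix such an edge and a vector in the span, before scaling. At most $k_e$ of the rows $(e,\sigma)$ with $\sigma\ge1$ are touched by selected columns, each from one side only. Let $c_\sigma$ be the total coefficient of the columns touching row $(e,\sigma)$. The vector equals $\pm c_\sigma$ in that row and $\sum_\sigma c_\sigma$ in row $(e,0)$. By Cauchy–Schwarz, its squared residual on the rows of $e$ is
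$$\Big(2-\sum_\sigma c_\sigma\Big)^2+\sum_\sigma c_\sigma^2\ge\frac4{k_e+1}\ge\frac4{5\beta}.$$
Summing over $qD/8$ edges and dividing by $2D$ gives $q/(20\beta)$. □

*Proof of Lemma 3.* Under $\mathbb P$, the carrier coefficients in each layer form the indicator of the satisfying labeling. By Lemma 2, the cover rewards have the same law under $\mathbb P$ and $\mathbb Q$, and they are independent of the other rewards. The runs of Algorithm 1 are independent of each other, and exactly $qT$ of them differ in law. The design is a function of the rewards. Lemma 1(a) and Pinsker's inequality give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le qT\,\frac{bL}{4r}=\frac1{800},\qquad \mathrm{TV}(\mathbb P,\mathbb Q)\le\frac1{40}.\tag{9}$$

(a) By Lemma 1(b), $\mathbb Q[\mathcal E]\ge1-2pTe^{-b/16}\ge0.99$. Then (9) gives $\mathbb P[\mathcal E]\ge0.96$.

The rows from Algorithm 1 have a block-diagonal Gram matrix, with one block per task and bundle. The cover rows add a positive semidefinite matrix with diagonal entries at most $H\le P$ and norm at most $2AH$. So on $\mathcal E$ the columns have squared norm at most $5P$, and
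$$(L/322)\,I\preceq X^\top X\preceq(4P+2AH)\,I.$$
The rescaled design is $\kappa$-regular because $1610P/L\le\kappa$.

(b) Given a label cover input, sample data from $\mathbb Q$, run the algorithm for its polynomial time bound, and accept if it returns a certificate.

This takes polynomial time. Sampling from $\mathbb Q$ needs no labeling. Each data entry is an explicit algebraic constant or an explicit affine function of independent Gaussians, with variance at least inverse polynomial. The truncated data can thus be sampled within total variation $0.01$. The certificate can be checked exactly, since $\sqrt{2D}M$ and $\sqrt{2D}z$ are integral.

If the value is $1$, then by (9) we accept with probability at least $0.6-0.025-0.01>1/2$.

If the value is at most $1/(256B^2)$, no certificate exists. Indeed, $|S|\le Bs=2Bbq$ implies $|S_i|\le4Bq$ for at least $b/2$ layers. Lemma 2 with $\beta=4B$ then gives
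$$\Phi(S)\ge\frac b2\cdot\frac q{80B}=\frac s{320B}.$$
We have solved the problem of Fact 1 with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. □

## C PROOF OF THEOREM 2

*Proof of part (a).* Take $H=P$ and $B=\lfloor\sqrt P\rfloor$. Let $S$ be the set of selected carriers. Inequality (5) holds as before. The error of least squares is a squared bias plus the squared projection of the noise on the selected columns. Hence $\mathrm{Err}\ge\|\Pi_S\eta\|^2$.

Fix a set $S$ of carriers with $|S|>p$. Consider the coefficient vectors supported on $S$ that sum to zero within each bundle and task. They form a space of dimension $k\ge T(|S|-p)$. The tracking rows vanish on this space, and the balancing rows are injective on it. Its image under $X$ is therefore a *deterministic* subspace of dimension $k$.

It follows that $\|\Pi_S\eta\|^2$ is at least a $\chi^2_k$ variable. By (7), this variable is below $k/2$ with probability at most $e^{-T/16}$. Since $T\ge d^2$, a union bound over $2^d$ sets shows that, with probability at least $0.99$, the selected set obeys
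$$|S|\le p+2\,\mathrm{Err}/T.$$

Suppose that the rate is below $BsT/320$. By (4), with probability at least $0.85$,
$$|S|\le s+\frac{Bs}{160}\le Bs,\qquad \Phi(S)<\frac{Bs}{320P}\le\frac s{320B}.$$
Then $S$ is a certificate, and Lemma 3(b) applies. By (3), $B\ge c\sqrt{\kappa\log\kappa}$. □

*Proof of part (b).* Take $\gamma=1/(3+4C_0)$, $B=\lceil112\kappa^\gamma\rceil$ and $H=1000B^2$. Since $A\le(256B^2)^{C_0}$, inequality (3) gives, for large $\kappa$,
$$B\ge640,\qquad HA^2\le P.$$
In particular, $\|X\|^2\le6P$ on $\mathcal E$.

From the approximate weights, split the carriers into sets $S$ and $O$, with $\theta_j\ge1/P$ on $S$ and $\theta_j\le2/P$ on $O$. The optimality conditions for (1) give
$$X^{j\top}(\eta-X\Delta)=\widehat w^j/\theta_j\quad(j\in S),\qquad \widehat w^j=\theta_jX^{j\top}(\eta-X\Delta)\quad(j\in O).\tag{10}$$

*Step 1: the size of $S$.* Let $j$ be the $i$-th carrier of bundle $\ell$. The tracking rows, and the term $-\sqrt P\,\bar h$ in the balancing rows, treat all carriers of a bundle alike. Hence
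$$X^{j\top}\eta=\Gamma_\ell e_i+f_\ell,$$
where $e_i$ is the $i$-th basis vector, $f_\ell\in\mathbb R^T$ does not depend on $i$, and
$$(\Gamma_\ell)_{t,i}=\sqrt P\,\eta^{\rm bal}_{t,\ell,i}+\sqrt H\,\langle M_\ell,\eta^{\rm cov}_{t,i}\rangle.$$
Here $\eta^{\rm bal}_{t,\ell,i}$ is the noise of a balancing row, and $\eta^{\rm cov}_{t,i}$ is the noise vector of a block of cover rows. For each $\ell$, the $T\times b$ matrix $\Gamma_\ell$ has independent $\mathcal N(0,P+H)$ entries.

The least singular value of a standard Gaussian $T\times b$ matrix is at least $\sqrt T-\sqrt b-x$ with probability at least $1-e^{-x^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Take $x=\sqrt T/4$. For large inputs, with probability at least $0.99$, all squared singular values of all the $\Gamma_\ell$ are at least $PT/4$. The same then holds for their column submatrices.

Write $\widehat w^j=\overline w_\ell+\widetilde w^j$, where $\overline w_\ell\in\mathbb R^T$ is the average over the carriers of bundle $\ell$. The true carrier coefficients are constant within a bundle. So the balancing rows give $P\sum_j\|\widetilde w^j\|^2\le\mathrm{Err}$, where the sum is over all carriers. For $j\in S$, equation (10) becomes
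$$\Gamma_\ell e_i=\big(\overline w_\ell/\theta_j-f_\ell\big)+\big(X^{j\top}X\Delta+\widetilde w^j/\theta_j\big).$$

Within a bundle, the first bracket lies in the span of two vectors. Suppose that $n_\ell$ carriers of the bundle lie in $S$. By the Eckart–Young theorem, the squared norms of the second bracket then sum to at least $(n_\ell-2)PT/4$. Summing over the bundles,
$$(|S|-2p)\frac{PT}4\le2\|X^\top X\Delta\|^2+2P^2\sum_j\|\widetilde w^j\|^2\le14P\,\mathrm{Err}.$$
Since $2p\le s$, we obtain
$$|S|\le s+56\,\mathrm{Err}/T.\tag{11}$$

*Step 2: the fit of $S$.* Each row is chosen before its noise is drawn, so $\mathbb E\|X^\top\eta\|^2=\mathbb E\operatorname{tr}(X^\top X)$. A mask column has squared norm $P-1$. By Lemma 1(a), a carrier column has expected squared norm at most $P(1-1/b)+P/b+H\le2P$. By Markov's inequality, $\|X^\top\eta\|^2\le20PdT$ with probability at least $0.9$.

On this event and $\mathcal E$, equation (10) gives
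$$\sum_{j\in O}\|\widehat w^j\|^2\le\frac8{P^2}\big(\|X^\top\eta\|^2+6P\,\mathrm{Err}\big)\le\frac{160dT+48\,\mathrm{Err}}P.$$
Now set the coefficients in $O$ to zero. The fitted values on the cover rows move by a squared distance of at most $2AH$ times the last display. Because $d=As$ and $HA^2\le P$, this is at most $320sT+96\,\mathrm{Err}$. The new fitted values use only carriers in $S$. Therefore
$$HT\,\Phi(S)\le2\,\mathrm{Err}+2(320sT+96\,\mathrm{Err})=640sT+194\,\mathrm{Err}.\tag{12}$$

*Step 3: the certificate.* Suppose that the estimator has rate $sT\kappa^\gamma\le BsT/112$. With probability at least $0.86-0.01-0.1=0.75$, the event in (4) holds together with (11) and (12). In that case
$$|S|\le s+\frac{Bs}2\le Bs,\qquad \Phi(S)\le\frac{3Bs}{H}=\frac{3s}{1000B}<\frac s{320B}.$$
So $S$ is a certificate, and Lemma 3(b) gives $\mathrm{NP}=\mathrm{RP}$. □
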